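# The Approximability of Clustering With Choice-Set Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Davidson and Ravi introduced choice-set constraints, which ask that a point be placed with (must-link, ML) or apart from (cannot-link, CL) at least one member of a given list. They showed that symmetric constraints of either kind can be satisfied in polynomial time. We ask how good a clustering can be found while satisfying them, measuring quality by the largest radius among $k$ clusters.

For symmetric ML choice-sets, the best polynomial time approximation ratio is exactly 4, unless **P** = **NP**. It is exactly 3 for each fixed $k\ge4$. Without symmetry, no constant ratio holds for all $k$. We identify the best ratio for each fixed $k$ with an explicit graph parameter, which lies between $\Omega(\log k/\log\log k)$ and $O(\log^2k)$. In contrast, CL choice-sets always allow a constant ratio. Thus, for the radius objective, must-link is the harder kind of choice-set.

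**Keywords:** Constrained clustering, Choice-sets, $k$-Center, Hardness of approximation.

## 1 Introduction and Summary of Contributions

### 1.1 Motivation

It is **NP**-complete to decide whether ordinary CL constraints can be satisfied with $k$ clusters. As a tractable alternative, [Davidson and Ravi 2007] gives each point $x$ a *choice-set* $S_x$. Under the ML reading, some member of $S_x$ must share the cluster of $x$. Under the CL reading, some member must lie in another cluster. That paper assumes *symmetry* ($y\in S_x$ if and only if $x\in S_y$) and gives feasibility algorithms for both readings.

Those algorithms never look at distances. To learn whether choice-sets can be used in a clustering algorithm with a quality guarantee, one must study the following problem.

**Definition 1.1 (Minimum Radius Problem)** *Given a finite metric space $S$, a choice-set for each point and an integer $k$, find a partition of $S$ into at most $k$ clusters that satisfies the constraints and minimizes the largest cluster radius.*

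We also consider choice-sets that are not symmetric. For example, a pronoun may have to be grouped with one of several earlier nouns, while the nouns themselves are unconstrained.

To our knowledge, this problem has not been studied. Without constraints it is the $k$-Center problem, whose best ratio is 2 [Gonzalez 1985, Hochbaum and Shmoys 1985, Hsu and Nemhauser 1979]. The closest work on constrained versions is of two kinds.

(1) Ratio 2 remains achievable under ordinary ML constraints [Brubach et al. 2021], and under pairwise disjoint sets of mutually cannot-linked points [Guo et al. 2024, Jia et al. 2026]. These constraints involve no choices.

(2) In *connected* $k$-Center, each cluster must be connected in a given undirected graph. An $O(\log^2k)$ ratio is known [Drexler et al. 2023], as is an $\Omega(\log^*k)$ lower bound [Eube and Röglin 2025]. From this work we borrow the plan of first finding overlapping clusters and then separating them. Satisfiability gadgets placed between two centers, and arranged in layers, also appear there.

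### 1.2 Summary of Contributions

1. For symmetric ML choice-sets, we give a 4-approximation and prove that no smaller ratio is possible. For fixed $k\ge4$, the matching bounds are 3.

2. For arbitrary ML choice-sets, we define an integer $\rho_k$ in terms of orderings of graphs with $k$ nodes. We prove that $\rho_k$ is exactly the best ratio for each fixed $k$. The lower bound holds even for acyclic choice-sets of size at most three.

3. We show that $\rho_k$ is $\Omega(\log k/\log\log k)$ and $O(\log^2k)$. When $k$ is part of the input and there are $n$ points, we achieve ratios $O(\log^2k)$ and, with randomization, $O(\log n)$. We also prove an $\Omega(\log\log n)$ lower bound.

4. For CL choice-sets, we achieve ratio 4 with symmetry and 6 without it. With symmetry and fixed $k\ge2$, the best ratio is 2.

5. We show that the $k$-Means and $k$-Median objectives admit no useful guarantee under either reading. This is our reason for studying the radius.

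| Choice-sets | $k$ fixed | $k$ part of the input |
|---|---|---|
| ML, symmetric | exactly 3 ($k\ge4$) | exactly 4 |
| ML, arbitrary | exactly $\rho_k$ | no constant; $O(\log^2k)$ |
| CL, symmetric | exactly 2 ($k\ge2$) | between 2 and 4 |
| CL, arbitrary | between 2 and 6 ($k\ge2$) | between 2 and 6 |

Table 1: Best Approximation Ratios for the Minimum Radius Problem, Assuming **P** ≠ **NP**

Section 2 sets up notation and a common gadget. Sections 3 and 4 treat ML choice-sets, Section 5 treats CL choice-sets, and Section 6 treats the other objectives.

### 1.3 A Short Primer on Approximation Results

An *$\alpha$-approximation* is a polynomial time algorithm that returns a feasible clustering whose cost is at most $\alpha$ times the optimum. To exclude all ratios below $\alpha$, we map a Boolean formula to a clustering instance. The optimal radius will be at most 1 if the formula is satisfiable and at least $\alpha$ otherwise. A better algorithm would then decide satisfiability.

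## 2 Preliminary Definitions and Terminology

The set $S$ has $n$ points and a metric $d$, and $B(c,R)=\{x\in S:d(c,x)\le R\}$. Each choice-set $S_x$ is a subset of $S-\{x\}$. An empty choice-set imposes no constraint. Logarithms are binary.

The **radius** of a cluster $Q$ is $\min_{c\in S}\max_{x\in Q}d(c,x)$, and a minimizing point $c$ is its **center**. If centers are required to lie in their own clusters, our lower bounds still hold and our ratios at most double.

We assume that a feasible clustering exists and write $r$ for the optimal radius. Our algorithms may be assumed to know $r$: they try all $O(n^2)$ distances and keep the best feasible output.

The metrics in our reductions for the radius are shortest path metrics of graphs with unit edges. Points in different components are at distance $n$. The reductions start from the following **NP**-complete problem [Garey and Johnson 1979].

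MONOTONE 3SAT

*Instance:* A CNF formula $\varphi$ whose clauses have at most three literals. Each clause is positive (no negated literals) or negative (only negated literals), and both kinds occur.

*Question:* Is $\varphi$ satisfiable?

A **copy** of $\varphi$ has a point for each variable and each clause. The choice-set of a clause point consists of its variable points.

A **symmetric copy** also has a *partner* point for each variable. The choice-set of a partner contains just its variable. That of a variable contains its partner and the clauses in which it occurs. We call variable and partner points **middle points**.

**Lemma 2.1**

*(a) Suppose $\varphi$ is satisfiable. Under either reading, a symmetric copy has a feasible partition into two sets, one containing all positive clause points and the other all negative ones.*

*(b) Suppose $\varphi$ is unsatisfiable, and a clustering satisfies the ML constraints of the clause points of a copy. Then some cluster contains both a positive and a negative clause point of that copy. The same holds for CL constraints if at most two clusters meet the copy.*

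**Proof:**

*Part (a):* For ML, put true variables with the positive clauses, false variables with the negative clauses, and each partner with its variable. For CL, take this partition and move every variable point to the other side.

*Part (b):* Suppose no cluster contains both kinds of clause points. For ML, set a variable to true exactly when its cluster contains a positive clause point. For CL, the positive clause points lie in one cluster and the negative ones in the other; set a variable to true exactly when it lies with the negative ones. In both cases, the constraint of each clause point supplies a true literal for that clause, a contradiction. ∎

## 3 Symmetric Must-Link Choice-Sets

### 3.1 Overview

Our algorithm first covers the points by overlapping sets, each of which would be a legal cluster. It then removes the overlaps. The first step loses $r$ in the radius and the second loses $2r$. We show that both losses can be forced in the same instance.

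### 3.2 Covering by Closed Sets

This subsection does not use symmetry. We first remove from each $S_x$ all points at distance more than $2r$ from $x$. No nonempty choice-set becomes empty, the optimal clustering stays feasible, and symmetry is preserved if present.

Call $A\subseteq S$ **closed** if $S_x\cap A\ne\emptyset$ for every $x\in A$ with $S_x\neq\emptyset$. A union of closed sets is closed. Hence $B(c,R)$ has a largest closed subset $A(c,R)$, which is found by repeatedly deleting points that violate the condition.

**Lemma 3.1** *In polynomial time, one can find at most $k$ points $c_i$ such that the sets $A_i=A(c_i,R)$ cover $S$, with $R=2r$. For fixed $k$, this can be done with $R=r$.*

**Proof:** We adapt the greedy rule of [Hochbaum and Shmoys 1985]. While some point $x$ is uncovered, add $A(x,2r)$. The optimal cluster of $x$ is closed and lies in $B(x,2r)$, so it is now entirely covered. There are therefore at most $k$ steps.

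For fixed $k$, try all lists of at most $k$ centers with $R=r$. The list of optimal centers succeeds. ∎

### 3.3 The Algorithm

> 1. Compute $c_i$, $A_i$ and $R$ by Lemma 3.1.
> 2. Call $\{x,y\}$ *usable* if $y\in S_x$ and some $A_i$ contains both points. Find a maximal matching of usable pairs.
> 3. Put each matched pair in a cluster $i$ for which $A_i$ contains the pair.
> 4. For each unmatched $x$ with $S_x\ne\emptyset$, choose a usable pair $\{x,y\}$ and put $x$ in the cluster of $y$.
> 5. Put each $x$ with $S_x=\emptyset$ in a cluster $i$ with $x\in A_i$.

Figure 1: Algorithm for Symmetric ML Choice-Sets

By symmetry, both points of a matched pair are satisfied. In Step 4, a usable pair exists because $x$ lies in a closed set $A_i$. Its other point $y$ is matched, by maximality. Thus $x$ is satisfied, and its distance from the point $c_j$ of its cluster is at most $d(x,y)+R\le2r+R$. Substituting the two values of $R$ gives the following result.

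**Theorem 3.1** *Symmetric ML choice-sets admit a 4-approximation, and a 3-approximation for each fixed $k$.* ∎

### 3.4 Lower Bound for a Fixed Number of Clusters

**Theorem 3.2** *For symmetric ML choice-sets and each fixed $k\ge4$, it is **NP**-hard to achieve a ratio below 3.*

**Proof:** Create $k$ pairwise nonadjacent points, called nodes, with empty choice-sets. For each unordered pair $a,b$ of nodes, add a symmetric copy of $\varphi$. Join its positive clause points to $a$, its negative clause points to $b$, and its middle points to both.

*Part 1:* If $\varphi$ is satisfiable, Lemma 2.1(a) gives a clustering of radius 1 centered at the nodes.

*Part 2:* Suppose $\varphi$ is unsatisfiable and a feasible clustering has radius at most 2. By Lemma 2.1(b), each copy has a positive and a negative clause point in a common cluster. The center of that cluster is within distance 1 of both $a$ and $b$, so it is a middle point of this copy. This requires $\binom k2>k$ different centers, a contradiction. ∎

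### 3.5 Lower Bound When the Number of Clusters Is Part of the Input

To force the last unit of loss, we make the centers themselves hard to find. We use a standard consequence of the PCP theorem [Papadimitriou and Yannakakis 1991, Arora et al. 1998].

**Theorem 3.3** *There are constants $\Delta$ and $\eta>0$ for which the following holds. From $\varphi$, one can compute in polynomial time an integer $\tau\ge1$ and a graph $G$ with all degrees between 1 and $\Delta$. If $\varphi$ is satisfiable, $G$ has a vertex cover of size at most $\tau$. Otherwise, every vertex cover has size at least $(1+\eta)\tau$.* ∎

We will link several replicas of $G$ according to a fixed pattern.

**Lemma 3.2** *For every $\delta\in(0,1)$ and positive integer $q$, there is a triangle-free simple graph $\Gamma$, with a label from $\{1,\dots,q\}$ at each end of each edge, that has the following property. Whenever at least a $\delta$ fraction of its nodes receive colors from $\{1,\dots,q\}$, some edge has both ends colored as its labels prescribe.*

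**Proof:** Take $M$ nodes. Include each edge independently with probability $C/M$, where $C=6q^2\delta^{-2}\ln(q+1)$, and choose all labels uniformly at random.

Fix a coloring of at least $\delta M$ nodes. For large $M$, there are at least $\delta^2M^2/3$ pairs of colored nodes. The probability that none of them forms a correctly labeled edge is at most
$$\exp\left(-\frac{C\delta^2M}{3q^2}\right)=(q+1)^{-2M}.$$
There are at most $(q+1)^M$ partial colorings, so the property holds with probability tending to 1. The probability of having no triangle tends to $e^{-C^3/6}>0$. ∎

**Theorem 3.4** *For symmetric ML choice-sets, it is **NP**-hard to achieve a ratio below 4.*

**Proof:** Obtain $G$ and $\tau$ from $\varphi$ by Theorem 3.3. Color the edges of $G$ so that any two endpoints of distinct edges of the same color are at distance at least 3. Since degrees are bounded, a greedy coloring uses a constant number $q$ of colors. Take $\Gamma$ from Lemma 3.2 with $\delta=\eta/(1+\eta)$. Its number of nodes $M$ is a constant.

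For each node $\gamma$ of $\Gamma$, create a replica $G_\gamma$ of $G$, including its edges. The vertices of the replicas are points with empty choice-sets.

Now consider each edge $\gamma\gamma'$ of $\Gamma$, with label $i$ at $\gamma$ and label $j$ at $\gamma'$. For every edge $e$ of color $i$ in $G_\gamma$ and every edge $e'$ of color $j$ in $G_{\gamma'}$, add a symmetric copy $\varphi(e,e')$. Join

- its positive clause points to both ends of $e$,
- its negative clause points to both ends of $e'$, and
- its middle points to all four ends.

Set $k=\tau M$. The construction takes polynomial time.

*Part 1:* Suppose $\varphi$ is satisfiable. Use a vertex cover of size at most $\tau$ in each replica as the set of centers. Every other vertex is adjacent to a center. For each copy $\varphi(e,e')$, pick one center in $e$ and one in $e'$, and divide the copy between them by Lemma 2.1(a). The radius is 1.

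*Part 2:* Suppose $\varphi$ is unsatisfiable. We need to know which centers can serve both sides of a copy.

**Lemma 3.3** *If a point $c$ is within distance 3 of both a positive and a negative clause point of $\varphi(e,e')$, then $c$ is an end of $e$ or $e'$, or a middle point of that copy.*

**Proof of lemma:** The hypothesis gives $d(c,e)\le2$ and $d(c,e')\le2$, where the distance to an edge is the distance to its nearer end. Let $e$ lie in $G_\gamma$ and $e'$ in $G_{\gamma'}$. Note that vertices of different replicas are within distance 2 only if they have a middle point as a common neighbor.

*Case 1: $c$ is a vertex of a replica.* If this replica were neither $G_\gamma$ nor $G_{\gamma'}$, then $\Gamma$ would contain a triangle. So assume, without loss of generality, that $c$ lies in $G_\gamma$. Since $d(c,e')\le2$, the point $c$ is adjacent to a middle point created for $\gamma\gamma'$. Hence $c$ is an end of an edge $f$ with the same color as $e$.

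A point outside $G_\gamma$ has as its neighbors in $G_\gamma$ either no vertices or the two ends of one edge. Thus $d(c,e)\le2$ also holds within $G_\gamma$. The coloring then forces $f=e$.

*Case 2: $c$ belongs to a copy of $\varphi$.* All its neighbors are vertices of replicas. One of them is within distance 1 of $e$ and another is within distance 1 of $e'$. So $c$ is a middle point of a copy $\varphi(f,f')$ created for $\gamma\gamma'$, with $f$ within distance 1 of $e$ and $f'$ within distance 1 of $e'$. The coloring forces $f=e$ and $f'=e'$. ∎

Suppose now that a feasible clustering has radius at most 3. Mark one vertex for each cluster: its center if the center is a vertex of a replica, and any neighbor of the center otherwise. At most $\tau M$ vertices are marked, so the marks form a vertex cover in at most $M/(1+\eta)$ replicas.

At least $\delta M$ replicas therefore have an edge with no marked end. Give each corresponding node of $\Gamma$ the color of one such edge. By Lemma 3.2, there is a copy $\varphi(e,e')$ for which no end of $e$ or $e'$ is marked.

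By Lemma 2.1(b), some cluster contains a positive and a negative clause point of this copy. By Lemma 3.3, the mark of that cluster is an end of $e$ or $e'$. This contradiction shows that the optimal radius is at least 4. ∎

## 4 Must-Link Choice-Sets Without Symmetry

### 4.1 Definitions and Overview

Without symmetry, a point may depend on a second point, which depends on a third, and so on. Such a chain can pass through many overlapping closed sets. The following parameter measures how well it can be confined.

**Definition 4.1** *Let $H$ be a graph, and let $H^*$ be obtained by placing a midpoint on each edge, so that adjacent nodes of $H$ are at distance 2.*

*A **plan** consists of a linear order of the nodes of $H$ and, for each node $b$, a vertex $z(b)$ of $H^*$. Write $a\rightsquigarrow b$ if $H$ has a path from $a$ to $b$, possibly of length zero, each step of which goes to an earlier node. The **cost** of the plan is*
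$$1+\max_{a\rightsquigarrow b}d_{H^*}(a,z(b)).$$
*Let $\rho(H)$ be the least cost of a plan, and let $\rho_k$ be the maximum of $\rho(H)$ over graphs with at most $k$ nodes.*

For example, $\rho_2=2$: for a single edge, let both values of $z$ be its midpoint. Up to a constant factor, $\rho(H)$ measures the best *low diameter ordering* of $H$ in the sense of [Ghaffari et al. 2017].

We first turn a plan into a clustering. We then construct instances on which every clustering yields either a plan or a satisfying assignment.

### 4.2 The Algorithm

> 1. Compute $c_i$, $A_i$ and $R$ by Lemma 3.1. Let $H$ be the graph on the indices in which $i$ and $j$ are adjacent when $A_i\cap A_j\neq\emptyset$.
> 2. For each $i$ and $x\in A_i$, fix $f_i(x)\in S_x\cap A_i$. If $S_x=\emptyset$, let $f_i(x)=x$.
> 3. Choose a linear order of the indices. Let $i(x)$ be the earliest index whose set contains $x$, and let $f(x)=f_{i(x)}(x)$.
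> 4. Put $x$ in cluster $i^*(x)$, the eventual value of $i(x),\,i(f(x)),\,i(f(f(x))),\dots$

Figure 2: Algorithm for Arbitrary ML Choice-Sets

**Lemma 4.1** *For every order, the algorithm in Figure 2 returns a feasible clustering, and $i(x)\rightsquigarrow i^*(x)$ for all $x$.*

**Proof:** Since $f(x)\in A_{i(x)}$, the index $i(f(x))$ is no later than $i(x)$. If the two indices differ, they are adjacent in $H$, as both sets contain $f(x)$. Hence the sequence in Step 4 follows a descending path and becomes constant within $n$ steps. The points $x$ and $f(x)$ have the same eventual value, so the constraint of $x$ is satisfied. ∎

For fixed $k$, take $R=r$ and find an optimal plan for $H$ by exhaustive search. Map each node $i$ of $H^*$ to $c_i$, and the midpoint of each edge $ij$ to a point of $A_i\cap A_j$. Adjacent vertices of $H^*$ have images within distance $r$. By Lemma 4.1, every point of cluster $b$ is then within distance $\rho(H)\,r$ of the image of $z(b)$. We have proved the following.

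**Theorem 4.1** *For each fixed $k$, arbitrary ML choice-sets admit a $\rho_k$-approximation.* ∎

### 4.3 A Matching Lower Bound

Given $\varphi$, a graph $H$ with at most $k$ nodes and an integer $J$, we build an instance $I(\varphi,H,J)$ in levels. Each node $a$ of $H$ is a point with an empty choice-set, and these points are pairwise nonadjacent. The construction attaches pendant points to $a$, which we call **$a$-points**.

At level 0, each node $a$ gets one $a$-point with an empty choice-set.

For $j=0,\dots,J-1$, level $j+1$ is built as follows. For every edge $ab$ of $H$, every $a$-point $u$ of level at most $j$ and every $b$-point $v$ of level at most $j$, add a copy of $\varphi$ in which

- the variable points are adjacent to $a$ and $b$ and have the choice-set $\{u,v\}$,
- the positive clause points are new $a$-points, and
- the negative clause points are new $b$-points.

All choice-sets have size at most three, and the arcs from points to members of their choice-sets form no directed cycle. Let $N$ be the number of points in a copy and $n_j$ the number of points up to level $j$. Then $n_0\le2k$ and $n_{j+1}\le(N+1)n_j^2$, so
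$$n\le\big(2k(N+1)\big)^{2^J}.\tag{1}$$

For a feasible clustering, let $T_j(a)$ be the set of clusters containing an $a$-point of level at most $j$. These sets are nonempty and grow with $j$.

**Lemma 4.2**

*(a) If $\varphi$ is satisfiable, there is a feasible clustering of radius 1 with one cluster for each node of $H$.*

*(b) If $\varphi$ is unsatisfiable, then for every feasible clustering, every edge $ab$ and every $j<J$,*
$$T_j(a)\subseteq T_{j+1}(b)\quad\text{or}\quad T_j(b)\subseteq T_{j+1}(a).\tag{2}$$

**Proof:**

*Part (a):* Put all $a$-points with $a$. In every copy on the edge $ab$, put the true variables with $a$ and the false variables with $b$.

*Part (b):* If both inclusions fail, choose $Q\in T_j(a)-T_{j+1}(b)$ and $Q'\in T_j(b)-T_{j+1}(a)$. Take an $a$-point $u\in Q$ and a $b$-point $v\in Q'$, both of level at most $j$, and consider their copy at level $j+1$.

Its variable points lie in $Q\cup Q'$, and hence so do its clause points. By Lemma 2.1(b), either $Q$ or $Q'$ contains both an $a$-point and a $b$-point of level $j+1$. This contradicts the choice of that cluster. ∎

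**Theorem 4.2** *For each fixed $k\ge2$, it is **NP**-hard to achieve a ratio below $\rho_k$ for arbitrary ML choice-sets.*

**Proof:** Choose $H$ with at most $k$ nodes and $\rho(H)=\rho_k$. Use $I(\varphi,H,k^2)$, which has polynomial size by (1).

*Part 1:* If $\varphi$ is satisfiable, the optimal radius is at most 1 by Lemma 4.2(a).

*Part 2:* Suppose $\varphi$ is unsatisfiable, and consider a feasible clustering of radius $R$. Clause points cannot be alone, so $R\ge1$.

The sum $\sum_a|T_j(a)|$ is nondecreasing in $j$ and lies between 1 and $k^2$. Hence, for some $j<k^2$, we have $T_j(a)=T_{j+1}(a)$ for all $a$. Call these sets $T(a)$. By (2), the sets of adjacent nodes are comparable under inclusion.

Order the nodes by increasing $|T(a)|$, breaking ties arbitrarily. Then $a\rightsquigarrow b$ implies $T(b)\subseteq T(a)$.

Project the instance to $H^*$ by sending each node $a$ and its $a$-points to $a$, and the variable points on an edge to its midpoint. Adjacent points have equal or adjacent images. For each node $b$, choose a cluster $Q_b\in T(b)$, and let $z(b)$ be the image of its center $c_b$.

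Suppose $a\rightsquigarrow b$. Then $Q_b$ contains an $a$-point $x$. We may assume $R<n$, since otherwise $R\ge\rho(H)$ already; so $x$ and $c_b$ lie in the same component. If $x\ne c_b$, every path from $x$ to $c_b$ begins with the edge to $a$, and therefore
$$R\ge d(x,c_b)\ge1+d_{H^*}(a,z(b)).$$
If $x=c_b$, then $z(b)=a$ and the same bound on $R$ holds. This plan has cost at most $R$, so $R\ge\rho_k$. ∎

### 4.4 The Growth of $\rho_k$

Let $H_t$ be the Hamming graph on $\{0,\dots,t\}^t$, in which two nodes are adjacent when they differ in exactly one coordinate.

**Lemma 4.3** *Suppose sets $T_0(a),\dots,T_t(a)$, indexed by the nodes of $H_t$, satisfy (2) for every edge and every $j<t$. Then there are nodes $a$ and $b$ at distance $t$ with $T_0(b)\subseteq T_t(a)$.*

**Proof:** Call $a$ *$j$-good* if $T_0(b)\subseteq T_j(a)$ for some $b$ that differs from $a$ in exactly the first $j$ coordinates. All $(t+1)^t$ nodes are 0-good.

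If two $j$-good nodes differ only in coordinate $j+1$, then (2) makes at least one of them $(j+1)$-good. So each of the $(t+1)^{t-1}$ lines in that direction contains at most one node that is $j$-good but not $(j+1)$-good. After $t$ steps, at least $(t+1)^t-t(t+1)^{t-1}>0$ nodes are $t$-good. ∎

The next lemma is known. It is the ordering of [Ghaffari et al. 2017], obtained by the ball growing method of [Awerbuch and Peleg 1990, Linial and Saks 1993]. We include its short proof.

**Lemma 4.4** *For a graph with at most $k$ nodes, one can find in polynomial time an order in which $a\rightsquigarrow b$ implies $d_H(a,b)\le(1+\log k)(1+2\log k)$.*

**Proof:** We assign nodes to phases. In each phase, start with the graph induced by the unassigned nodes. Grow a ball in it until adding the next layer would at most double its size. The ball has radius at most $\log k$. Assign the ball to this phase, set its next layer aside, and repeat on the remaining graph.

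Each phase assigns at least half of the unassigned nodes, so there are at most $1+\log k$ phases. Balls of the same phase are nonadjacent. Order the nodes by phase. A descending path visits each phase in at most one stretch, and that stretch stays inside one ball. ∎

**Theorem 4.3** *If $k\ge(t+1)^t$, then $\rho_k\ge t+1$. Consequently $\rho_k=\Omega(\log k/\log\log k)$. Moreover, $\rho_k=O(\log^2k)$.*

**Proof:** Given a plan for $H_t$, let $T_j(a)=\{b:a\rightsquigarrow b\}$ for every $j$. These sets satisfy (2). Lemma 4.3 gives $a\rightsquigarrow b$ with $d_{H_t^*}(a,b)=2t$. Since also $b\rightsquigarrow b$, and one of $a,b$ is at distance at least $t$ from $z(b)$, the cost is at least $t+1$.

For the upper bound, use the order of Lemma 4.4 with $z(b)=b$. ∎

### 4.5 When the Number of Clusters Is Part of the Input

Theorems 4.2 and 4.3 already exclude every constant ratio. We now give quantitative bounds.

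**Theorem 4.4** *The following hold for arbitrary ML choice-sets.*

*(a) There is an $O(\log^2k)$-approximation.*

*(b) A randomized polynomial time algorithm achieves ratio $O(\log n)$ with probability at least $1/2$.*

*(c) For some constant $c>0$, there is no $(c\log\log n)$-approximation, unless every problem in **NP** can be solved in quasi-polynomial time.*

**Proof:** Run the algorithm in Figure 2 with $R=2r$. If $i(x)$ and $i^*(x)$ are at distance $h$ in $H$, then $d(x,c_{i^*(x)})\le(1+2h)R$. So Part (a) follows from Lemma 4.4.

*Part (b):* After fixing the maps $f_i$, order the indices by independent uniform keys from $[0,1]$. Fix $x$ and follow the sequence $x,f(x),\dots$. At each point, reveal one at a time the unseen keys of the sets containing it. At the end, reveal all remaining keys. The keys, listed in the order revealed, are independent and uniform.

The index of the current point always has the smallest key seen so far, because the set of the previous index contains the current point. Hence $h$ is at most the number $Y$ of record minima in the list. Position $j$ is a record with probability $1/j$, independently of the other positions. Thus
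$$\mathbb E\,2^Y\le\prod_{j=1}^k\left(1+\frac1j\right)=k+1.$$
By Markov's inequality, $Y\ge\log(2n(k+1))$ has probability at most $1/(2n)$. A union bound over $x$ proves the claim, since we may assume $k\le n$.

*Part (c):* Use $I(\varphi,H_t,t)$ with $k=(t+1)^t$ and $t=\lfloor\log\log N\rfloor$. By (1), $n\le N^{O(\log N)}$, so $t=\Omega(\log\log n)$.

If $\varphi$ is satisfiable, the optimal radius is at most 1. Otherwise, Lemmas 4.2(b) and 4.3 give a cluster containing an $a$-point and a $b$-point, where $a$ and $b$ differ in all $t$ coordinates. These two points are at distance at least $2t+2$, so the radius is at least $t+1$. ∎

## 5 Cannot-Link Choice-Sets

### 5.1 Dividing a Group of Points

For nonempty $Z\subseteq S$, let $\chi(Z)$ be the fewest parts in a partition of $Z$ that satisfies every $x\in Z$ with $\emptyset\ne S_x\subseteq Z$. The other points of $Z$ need no attention, provided that no cluster crosses the boundary of $Z$. The definition gives the following facts.

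**Observation 5.1**

*(a) The function $\chi$ is monotone under inclusion, and at least $\chi(Z)$ optimal clusters meet $Z$.*

*(b) If $S$ is divided into groups and each group $Z$ is split into $\chi(Z)$ parts as above, then all constraints hold.* ∎

**Lemma 5.1** *We have $\chi(Z)\le3$, and $\chi(Z)\le2$ for symmetric choice-sets. A partition attaining $\chi(Z)$ can be found in polynomial time.*

**Proof:** In the symmetric case, 2-color a spanning forest of the choice-set graph on $Z$, as in [Davidson and Ravi 2007].

In general, form a digraph on $Z$ with arcs from $x$ to the members of $S_x$ whenever $S_x\subseteq Z$. Keeping one outgoing arc at each non-sink gives a 3-colorable graph. One part suffices exactly when there are no arcs.

Two parts suffice exactly when each terminal strong component with more than one node has an even directed cycle (see also [Bang-Jensen et al. 2018]). For necessity, follow arcs that cross the partition until a node repeats. For sufficiency, color one such cycle alternately in each of these components and color the sinks arbitrarily. Then extend the coloring backward along shortest paths to the colored nodes.

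Whether a digraph has an even directed cycle can be decided in polynomial time [Robertson et al. 1999]. Such a cycle can then be found by deleting arcs one at a time. ∎

### 5.2 Approximation Results

**Theorem 5.1** *CL choice-sets admit a 6-approximation, and a 4-approximation when they are symmetric.*

**Proof:** Let $U$ be the set of points not yet in a group. Pick $p\in U$ and let $Z_i=U\cap B(p,2ir)$. Take the least $i\ge0$ with $\chi(Z_{i+1})=\chi(Z_i)$. By Lemma 5.1, $i\le2$, and $i\le1$ in the symmetric case. Make $Z_{i+1}$ a group, remove it from $U$, and repeat. Every group has radius at most $6r$, or $4r$ in the symmetric case.

At least $\chi(Z_i)$ optimal clusters meet $Z_i$. Each has diameter at most $2r$, so this step removes all its remaining points. The step thus creates $\chi(Z_i)$ clusters and exhausts at least as many optimal ones. In total, at most $k$ clusters are created. ∎

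**Theorem 5.2** *For symmetric CL choice-sets and each fixed $k\ge2$, there is a 2-approximation, and it is **NP**-hard to achieve a smaller ratio.*

**Proof:** Try all lists of centers, and consider the optimal list. Find a maximal matching in the intersection graph of the balls $B(c_i,r)$. For each matched pair in turn, make a group of the still ungrouped points in its two balls. This group lies within $2r$ of a point common to both balls, and it needs at most two clusters.

The unmatched balls are pairwise disjoint. So each remaining point lies in exactly one ball, and belongs to the corresponding optimal cluster. Grouping these points by their balls gives groups with $\chi=1$. At most $k$ clusters are used.

For hardness, use the construction of Theorem 3.2 with two nodes, and add $k-2$ isolated unconstrained points. If $\varphi$ is satisfiable, radius 1 is attainable. In any clustering of radius below 2, the isolated points are alone, so at most two clusters meet the copy. If $\varphi$ is unsatisfiable, Lemma 2.1(b) then puts two points at distance 4 in one cluster, which is impossible. ∎

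## 6 The $k$-Means and $k$-Median Objectives

These objectives sum the squared distances and the distances, respectively, from points to their centers. In this section, several points may share a location.

**Theorem 6.1** *For every $\epsilon>0$, it is **NP**-hard to approximate either objective within $n^{1-\epsilon}$. This holds under either reading, even for symmetric choice-sets, $k=2$ and points on a line.*

**Proof:** Let $\varphi$ have $N$ variables and clauses in total. Repeat every clause $M$ times and take a symmetric copy, so that $n=O(MN)$. Place positive clause points at 0, negative clause points at 1, and middle points at $1/2$.

*Part 1:* If $\varphi$ is satisfiable, Lemma 2.1(a) gives cost at most $N$, with centers 0 and 1.

*Part 2:* Otherwise, apply Lemma 2.1(b) to each of the $M$ repetitions. This gives $M$ disjoint pairs of points, each at distance 1 and within one cluster. Each pair costs at least $1/2$, wherever its center lies.

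The gap is at least $M/(2N)$. It exceeds $n^{1-\epsilon}$ when $M$ is a sufficiently large fixed power of $N$. ∎

## 7 Summary and Conclusions

Choice-sets were designed to make feasibility easy. Whether they also allow good clusterings depends on the objective. For sums of distances they do not. For the radius, symmetric ML choice-sets have best ratio exactly 4, and CL choice-sets allow a constant ratio with or without symmetry. For ML choice-sets, symmetry is essential: without it, the best ratio for $k$ clusters is exactly $\rho_k$, which grows without bound.

Three gaps remain. We have not determined the order of $\rho_k$ between $\log k/\log\log k$ and $\log^2k$, although Theorems 4.1 and 4.2 reduce this to a question about graph orderings. As a function of $n$, our bounds for arbitrary ML choice-sets are $\Omega(\log\log n)$ and $O(\log n)$. Finally, the best constant for CL choice-sets is settled only for symmetric constraints and fixed $k$.

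## References

[Arora et al. 1998] Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M., "Proof Verification and the Hardness of Approximation Problems", *J. ACM*, Vol. 45, 1998.

[Awerbuch and Peleg 1990] Awerbuch, B. and Peleg, D., "Sparse Partitions", *Proc. FOCS*, 1990.

[Bang-Jensen et al. 2018] Bang-Jensen, J., Bessy, S., Havet, F., and Yeo, A., "Out-Degree Reducing Partitions of Digraphs", *Theoretical Computer Science*, Vol. 719, 2018.

[Brubach et al. 2021] Brubach, B., Chakrabarti, D., Dickerson, J., Srinivasan, A., and Tsepenekas, L., "Fairness, Semi-Supervised Learning, and More: A General Framework for Clustering with Stochastic Pairwise Constraints", *Proc. AAAI*, 2021.

[Davidson and Ravi 2007] Davidson, I. and Ravi, S. S., "The Complexity of Non-Hierarchical Clustering With Instance and Cluster Level Constraints", *Data Mining and Knowledge Discovery*, Vol. 14, 2007.

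[Drexler et al. 2023] Drexler, L., Eube, J., Luo, K., Reineccius, D., Röglin, H., Schmidt, M., and Wargalla, J., "Connected k-Center and k-Diameter Clustering", arXiv:2211.02176. A conference version appeared in *Proc. ICALP*, 2023.

[Eube and Röglin 2025] Eube, J. and Röglin, H., "New Algorithms and Hardness Results for Connected Clustering", arXiv preprint, 2025.

[Garey and Johnson 1979] Garey, M. R. and Johnson, D. S., *Computers and Intractability: A Guide to the Theory of NP-Completeness*, W. H. Freeman, 1979.

[Ghaffari et al. 2017] Ghaffari, M., Kuhn, F., and Maus, Y., "On the Complexity of Local Distributed Graph Problems", *Proc. STOC*, 2017.

[Gonzalez 1985] Gonzalez, T., "Clustering to Minimize the Maximum Intercluster Distance", *Theoretical Computer Science*, Vol. 38, 1985.

[Guo et al. 2024] Guo, L., Jia, C., Liao, K., Lu, Z., and Xue, M., "Near-Optimal Algorithms for Constrained k-Center Clustering with Instance-level Background Knowledge", arXiv:2401.12533, 2024.

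[Hochbaum and Shmoys 1985] Hochbaum, D. and Shmoys, D., "A Best Possible Heuristic for the k-Center Problem", *Mathematics of Operations Research*, Vol. 10, 1985.

[Hsu and Nemhauser 1979] Hsu, W.-L. and Nemhauser, G., "Easy and Hard Bottleneck Location Problems", *Discrete Applied Mathematics*, Vol. 1, 1979.

[Jia et al. 2026] Jia, C., Guo, L., Liao, K., Lu, Z., Chen, C., and Xue, J., "Approximation Algorithm for Constrained k-Center Clustering: A Local Search Approach", arXiv:2601.11883, 2026.

[Linial and Saks 1993] Linial, N. and Saks, M., "Low Diameter Graph Decompositions", *Combinatorica*, Vol. 13, 1993.

[Papadimitriou and Yannakakis 1991] Papadimitriou, C. and Yannakakis, M., "Optimization, Approximation, and Complexity Classes", *J. Computer and System Sciences*, Vol. 43, 1991.

[Robertson et al. 1999] Robertson, N., Seymour, P., and Thomas, R., "Permanents, Pfaffian Orientations, and Even Directed Circuits", *Annals of Mathematics*, Vol. 150, 1999.
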